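# Level Set Boosting Without Weak Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether LSBoost, the multicalibration and regression boosting algorithm of Globus-Harris, Harrison, Kearns, Roth and Sorrell, still needs a weak learning assumption once its oracle is implemented from samples. For linear regression it does not. Round predictions to multiples of $1/m$, and answer each oracle call by ordinary least squares on $N$ fresh examples. With $N=m\to\infty$, the algorithm converges to Bayes optimality in $m$ rounds, from every initial model and on every distribution with bounded features and labels. The cause is the oracle's own sampling error, which makes suboptimal multicalibrated predictors unstable. When the labels are noisy, the algorithm attains multicalibration for polynomials of any fixed degree in polynomial time, and it converges for $N=m^\gamma$ whenever $2/3<\gamma<2$. The exponent $2$ is sharp: for $\gamma>2$ it can remain at a constant predictor for superpolynomially many rounds.

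## 1 Introduction

We study what level set boosting learns when its weak learning assumption is false. The LSBoost algorithm of Globus-Harris et al. [2023] maintains a model $f$ with values in $\{0,1/m,\dots,1\}$. In each round it solves a squared error regression problem over a class $\mathcal H$ on each level set of $f$, substitutes the solutions, and rounds.

**Weak Learning.** With an exact oracle, LSBoost halts at a model that is approximately multicalibrated with respect to $\mathcal H$. Globus-Harris et al. show that every multicalibrated model is Bayes optimal exactly when $\mathcal H$ satisfies a weak learning condition: on any set where the Bayes optimal predictor beats the best constant, some $h\in\mathcal H$ does too. Linear functions fail this condition already on the parity of two bits. They also fail in one of that paper's experiments (Figure 4), from which the authors infer that their target is out of reach for boosted linear functions.

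**Sampled Oracles.** The characterization says when bad fixed points exist. It does not say whether the algorithm can stay at one. An oracle that fits $N$ examples errs by about $1/\sqrt N$, and standard analyses treat this error as a cost. But an error larger than the grid width $1/m$ also cuts each level set into random slices, which the next round examines. We show that this effect can replace the weak learning assumption entirely.

### 1.1 Our Results

Let $\mathcal H$ be a $d$-dimensional vector space of bounded functions that contains the constants. The main example is the affine functions on a bounded subset of $\mathbb R^{d-1}$. We run LSBoost for a fixed number of rounds in place of its halting rule, and answer each oracle call by least squares on $N$ examples from the level set in question. We add no features, perturbations or regularization.

In Section 3 we prove a stability theorem. If a model is nearly multicalibrated for $\mathcal H$, *and still is after one more sampled round*, then it is nearly multicalibrated for polynomials in the functions of $\mathcal H$.

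In Section 4 we draw two consequences.

1. **Boosting.** With $N=m\to\infty$ and at least $m$ rounds, LSBoost over affine functions converges to Bayes optimality on every distribution (Theorem 4.4). Gradient boosting over the same class can only output an affine function. Appendix A gives the same guarantee when all calls subsample a single dataset.
2. **Multicalibration.** Suppose $\mathrm{Var}(y\mid x)\ge\sigma^2$. For every fixed $k$, the algorithm attains expected multicalibration error $\alpha$ against degree-$k$ polynomials from $(d/(\sigma^2\alpha))^{O(k)}$ examples (Theorem 4.2 and Remark 4.3). It never solves a regression problem in more than $d$ variables.

In Section 5 we show that a more accurate oracle can destroy these guarantees. For noisy labels and polynomially many rounds, the transition is at $N=m^2$ up to logarithmic factors.

The following heuristic explains the range $m^{2/3}\ll N\ll m^2$. Sampling error spreads each level set over about $m/\sqrt N$ grid points, so each new level set is a union of about that many slices. If the residual has any structure, a typical slice is miscalibrated by a constant. Slices from different level sets are independent, so their union has squared calibration error about $\sqrt N/m$. The next round gains this much in squared error and loses about $1/N$ to sampling. The gain dominates when $N\gg m^{2/3}$.

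We do not know whether the exponent $2/3$ is necessary. Our results do not cover regression trees, or the implementation that gives every call all of the training data in its level set.

### 1.2 Additional Related Work

Multicalibration is due to Hébert-Johnson et al. [2018], and we use the swap form of Gopalan, Kim and Reingold [2023]. Boosting by splitting and merging cells goes back to Mansour and McAllester [2002] and Kalai [2004]. Earlier routes from multicalibration and its relaxations to Bayes optimality assume a relation between $\mathcal H$ and the target. Examples are containment of its level sets [Burhanpurkar et al., 2021], weak learning [Globus-Harris et al., 2023], and a single-index model [Gollakota et al., 2023]. Recent analyses of multicalibration boosting [Haimovich et al., 2026; Ye and Li, 2026; Globus-Harris and Livni Navon, 2026] give guarantees for tests that the oracle's class can express. Consistency theorems for additive boosting need a dense linear span [Zhang and Yu, 2005]. We know of no earlier guarantee of Bayes optimality on all distributions for boosting over a fixed finite-dimensional vector space.

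Several related phenomena are known. Friedman [2002] introduced subsampling into gradient boosting. Randomly split trees are consistent because their cells shrink [Biau, Devroye and Lugosi, 2008], but that argument is unavailable here, since cells are merged in every round. Noise drives stochastic approximation away from unstable equilibria [Pemantle, 1990]. Closest in spirit, Abbe et al. [2021] show that minibatch gradient descent on specially constructed models can exceed the power of statistical queries when the batch is small relative to the numerical precision.

We borrow three techniques. The first step of Lemma 4.1 is the leave-one-out argument of Forster and Warmuth [2002], as applied to truncated least squares by Mourtada, Vaškevičius and Zhivotovskiy [2021]. Our changes of measure are Le Cam's local alternatives [van der Vaart, 1998]. That noise removes rounding bias is the principle of dithering [Schuchman, 1964].

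## 2 Preliminaries

Let $\mathcal D$ be a distribution on $\mathcal X\times[0,1]$. Write $\mathrm{err}(f)=\mathbb E[(f(x)-y)^2]$ and $f^*(x)=\mathbb E[y\mid x]$. We call $\mathcal D$ *$\sigma$-noisy*, for $0<\sigma\le 1/2$, if $\mathrm{Var}(y\mid x)\ge\sigma^2$ almost surely.

Throughout, $\mathcal H$ is a $d$-dimensional vector space of bounded measurable functions that contains the constants, and $\phi=(\phi_1,\dots,\phi_d)$ is a basis. Let $\mathcal H_1=\{h\in\mathcal H:\sup|h|\le1\}$. The best predictor based on these features is $f^*_{\mathcal H}(x)=\mathbb E[y\mid\phi(x)]$. For affine functions, $f^*_{\mathcal H}=f^*$. The letter $C$ denotes absolute constants and $C_k$ denotes constants depending only on $k$. Both may change from line to line.

A *model* is a measurable function $f:\mathcal X\to[1/m]:=\{0,1/m,\dots,1\}$. For a level $u$, let $\pi_u=\Pr[f(x)=u]$, let $\mathcal D_u$ be $\mathcal D$ conditioned on $f(x)=u$, and let $\mathbb E_u$ be expectation under $\mathcal D_u$. Sums over $u$ run over levels with $\pi_u>0$. Within level $u$ we write $r=y-u$.

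**Definition 2.1 (Multicalibration for polynomials).** Let $\mathcal C_k$ be the convex hull of the products $h_1\cdots h_k$ with $h_i\in\mathcal H_1$. Define
$$K_2(f)=\sum_u\pi_u(\mathbb E_u[r])^2,\qquad \mathrm{MC}_k(f)=\sum_u\pi_u\sup_{c\in\mathcal C_k}\big|\mathbb E_u[c(x)\,r]\big|.$$

If $\mathrm{MC}_k(f)\le\alpha$, then $f$ is $\alpha$-approximately multicalibrated for $\mathcal C_k$ in the sense of Globus-Harris et al. Every polynomial in $\phi$ of degree at most $k$ lies in $B\,\mathcal C_k$ for some $B$.

The polarization identity $h_1\cdots h_k=\frac1{2^kk!}\sum_{\epsilon\in\{\pm1\}^k}\epsilon_1\cdots\epsilon_k(\sum_i\epsilon_ih_i)^k$ gives
$$\mathrm{MC}_k(f)\le e^k\sum_u\pi_u\max_{h\in\mathcal H_1}\big|\mathbb E_u[h(x)^kr]\big|.\tag{1}$$
Since $\mathrm{err}(f)-\mathrm{err}(c)\le2\,\mathbb E[(c-f)(y-f)]$ and $1\in\mathcal C_k$, we also have
$$\mathrm{err}(f)\le\mathrm{err}(c)+2(B+1)\,\mathrm{MC}_k(f)\qquad\text{for all }c\in B\,\mathcal C_k.\tag{2}$$

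**Definition 2.2 (A sampled round).** Fix $N\ge2$ and a model $f$. Independently for each level $u$, draw $Z_u\sim\mathcal D_u^N$. Let $\hat h_u\in\mathcal H$ minimize squared error on $Z_u$, with ties broken by any measurable rule. The next model is
$$f^+(x)=\mathrm{Round}\big(\hat h_{f(x)}(x)\big),$$
where Round returns the nearest point of $[1/m]$, with ties rounded up. Level sets of probability zero are left unchanged.

We need some standard facts about least squares. Given $x_1,\dots,x_n$, define
$$q(x)=\sup_{h\in\mathcal H}\frac{h(x)^2}{\sum_ih(x_i)^2}\in[1/n,\infty],$$
with $0/0=0$. If $q(x)<\infty$, every least squares fit satisfies $\hat h(x)=\sum_i\ell_iy_i$. The weights $\ell_i$ do not depend on the labels, and
$$\sum_i\ell_ih(x_i)=h(x)\ \text{ for all }h\in\mathcal H,\qquad\sum_i\ell_i^2=q(x).\tag{3}$$
The number $q/(1+q)$ is the last diagonal entry of the hat matrix of $x_1,\dots,x_n,x$, whose trace is at most $d$. So if these $n+1$ points are i.i.d.,
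$$\mathbb E\min(1,q(x))\le\frac{2d}{n+1}.\tag{4}$$

For a sample $Z=((x_i,y_i))_{i\le N}$ from level $u$, with fit $\hat h$ and $r_i=y_i-u$, define the *rescaled step* $s=\sqrt N(\hat h-u)\in\mathcal H$ and the *training gain*
$$Q=\sum_i(\hat h(x_i)-u)^2=\max_{g\in\mathcal H}\sum_i\big(r_i^2-(r_i-g(x_i))^2\big)\in[0,N].\tag{5}$$
Let $\Gamma_u=\mathbb E[Q]$ and $\Gamma(f)=\sum_u\pi_u\Gamma_u$. Then $\Gamma(f)/N$ is a sampled version of the swap regret that characterizes multicalibration for $\mathcal H$ [Globus-Harris et al., 2023]. Taking $g=\mathbb E_u[r]$ in (5) gives
$$K_2(f)\le\Gamma(f)/N.\tag{6}$$
Finally, $s(x)^2\le Nq(x)\,Q$ whenever $q(x)$ is finite. For an independent test point from $\mathcal D_u$ and $0<R\le N$, Markov's inequality and (4) give
$$\Pr[|s(x)|>R]\le\Pr[Nq(x)>R]+\Pr[Q>R]\le\frac{2d+\Gamma_u}{R}.\tag{7}$$

## 3 A Stability Theorem for Multicalibration

Define
$$G(f)=d+\Gamma(f)+\mathbb E[\Gamma(f^+)],\qquad\eta=\frac{\sqrt m}{N^{3/4}}+\frac{\sqrt N}{m}+\frac1{N^{1/4}}.$$
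A bound $G(f)=O(d)$ says that both $f$ and $f^+$ are multicalibrated for $\mathcal H$ up to sampling error. The parameter $\eta$ tends to zero exactly when $m^{2/3}\ll N\ll m^2$. For $N=m$ we have $\eta\le3m^{-1/4}$.

**Theorem 3.1.** *Fix $k\ge1$.*

1. *If $\mathcal D$ is $\sigma$-noisy, then every model $f$ satisfies*
$$\mathrm{MC}_k(f)\le C_k\,\sigma^{-2}\eta^{1/(k+2)}\,G(f).$$
2. *For every $\beta>0$ there is $\eta_0=\eta_0(d,k,\beta)>0$ such that, if $\eta\le\eta_0$, then for every distribution $\mathcal D$ and every model $f$,*
$$\mathrm{MC}_k(f)\le\beta\,G(f).$$

*Proof.* We first show that sampling fluctuations from different level sets cannot cancel when their slices are merged. We then show that these fluctuations explore every relevant direction of $\mathcal H$.

Call $\psi:\mathbb R\to[-1,1]$ an *$R$-window* if it is 1-Lipschitz and vanishes outside $(-R,R)$. For a law $P$ on samples from level $u$, let
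$$J_u(P)=\mathbb E_{Z\sim P}\,\mathbb E_u[\psi(s(x))\,r].$$
Say that $P$ has *cost at most $V$* if it has a density $L$ with respect to $\mathcal D_u^N$ such that $\mathbb E_{Z\sim\mathcal D_u^N}[L^2]\le V$. Note that $V\ge1$.

**Lemma 3.2.** *Let $\eta\le1$ and $R\ge1$, and let $\psi$ be an $R$-window. If each law $P_u$ has cost at most $V$, then*
$$\sum_u\pi_u\big|J_u(P_u)-J_u(\mathcal D_u^N)\big|\le CR\,\eta\sqrt{V\,G(f)}.$$

*Proof.* Let $w=R/\sqrt N$, and call $u$ *interior* if $w\le u\le1-w$. If $u<w$ then $|r|\le r+2w$, and if $u>1-w$ then $|r|\le-r+2w$. So the levels that are not interior contribute at most $2\sqrt{K_2(f)}+4w$ to the sum.

For interior $u$, let $L_u$ be the density of $P_u$ and let $W_u=\pm(L_u(Z_u)-1)$, with the sign of $J_u(P_u)-J_u(\mathcal D_u^N)$. Let $W_u=0$ for the other levels. The $W_u$ are independent and have mean zero, and $\mathbb E[W_u^2]\le V$. We test the calibration of $f^+$ with the random function
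$$\Psi(v)=\sum_uW_u\,\psi\big(\sqrt N(v-u)\big).$$

Let $(x,y)\sim\mathcal D$ be independent of the samples, and condition on $f(x)=u$. Then $(f^+(x),y,W_u)$ is independent of $(W_{u'})_{u'\ne u}$. This has two consequences.

First, only the term indexed by $u$ contributes to the conditional mean of $\Psi(f^+(x))(y-f^+(x))$. For interior $u$, clipping $\hat h_u(x)$ to $[0,1]$ does not change $\psi(s(x))$. Hence $\psi(\sqrt N(f^+(x)-u))$ is within $\sqrt N/m$ of $\psi(s(x))$. Where it is nonzero, $|f^+(x)-u|\le w$. Therefore
$$\sum_{u\text{ interior}}\pi_u\big|J_u(P_u)-J_u(\mathcal D_u^N)\big|\le\mathbb E\big[\Psi(f^+(x))(y-f^+(x))\big]+\sqrt V\Big(\frac{\sqrt N}m+w\Big).$$

Second, all cross terms in $\Psi(f^+(x))^2$ have conditional mean zero. At most $2mw+1$ levels lie within $w$ of $f^+(x)$, and $mw\ge1$. So
$$\mathbb E[\Psi(f^+(x))^2]\le V+V(2mw+1)\le4Vmw.$$

Now condition on the samples and on $f^+(x)$, and apply Cauchy–Schwarz and (6):
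$$\mathbb E\big[\Psi(f^+(x))(y-f^+(x))\big]\le\sqrt{4Vmw\;\mathbb E[K_2(f^+)]}\le2\sqrt{VR\,G(f)}\;\frac{\sqrt m}{N^{3/4}}.$$
The remaining terms are within the claimed bound, because $K_2(f)\le G(f)/N$ and $w\le R\eta$. ∎

Next we construct laws of small cost that shift the step by a chosen function. With noisy labels it suffices to tilt the labels.

**Lemma 3.3.** *Let $\mathcal D$ be $\sigma$-noisy, and let $g\in\mathcal H$ satisfy $\sup|g|\le\sigma^2$. For every level $u$ there is a law $P$ of cost at most $2$ such that, for every window $\psi$,*
$$\Big|J_u(P)-\mathbb E_{Z\sim\mathcal D_u^N}\mathbb E_u\big[\psi(s(x)+g(x))\,r\big]\Big|\le3\sqrt d\,N^{-1/4}.$$

*Proof.* Let $P$ have density
$$L=\prod_{i=1}^N\Big(1+\frac{g(x_i)\,(y_i-f^*(x_i))}{\sqrt N\,\mathrm{Var}(y\mid x_i)}\Big).$$
Each factor is within $N^{-1/2}$ of $1$. Given $x_i$, it has mean $1$ and second moment at most $1+\sigma^2/N$. So the cost is at most $e^{1/4}$, the law of the $x_i$ is unchanged, and the conditional mean of $y_i$ increases by $g(x_i)/\sqrt N$.

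Given the $x_i$, couple the tilted labels $y_i'$ with the original labels, independently over $i$, so that $\Pr[y_i'\ne y_i]\le N^{-1/2}$. Let $s'$ be the step computed from the tilted labels. If $q(x)<\infty$, then $s'(x)-s(x)=\sqrt N\sum_i\ell_i(y_i'-y_i)$. By (3), this has conditional mean $g(x)$ and conditional variance at most $\sqrt N\,q(x)$. By (4),
$$\mathbb E\min\big(2,|s'(x)-s(x)-g(x)|\big)\le2\sqrt{\mathbb E\min(1,\sqrt N\,q(x))}\le2\sqrt{2d}\,N^{-1/4}.\qquad∎$$

We can now prove part 1. Let $R=\sigma^2\eta^{-1/(k+2)}$. If $R<1$, the claim follows from $\mathrm{MC}_k(f)\le1\le G(f)$. Otherwise $\eta\le1$ and $1\le R\le N$.

Fix a smooth $1$-window $\chi$ that equals $c_kt^k/k!$ on $[-1/2,1/2]$, for some constant $c_k>0$. Let $\psi(t)=\chi(t/R)$ and $\tau=\sigma^2/k$, and choose any $h_u\in\mathcal H_1$ for each level. Lemmas 3.2 and 3.3 give, for $j=0,\dots,k$,
$$\sum_u\pi_u\Big|\mathbb E_{Z\sim\mathcal D_u^N}\mathbb E_u\big[\big(\psi(s+j\tau h_u)-\psi(s)\big)\,r\big]\Big|\le CR\,\eta\sqrt{G(f)}.$$
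We combine these bounds through the $k$-th finite difference, whose coefficients sum to zero:
$$\sum_{j=0}^k(-1)^{k-j}\binom kj\psi(s+j\tau h_u)=\Big(\frac{\tau h_u}R\Big)^k\int_{[0,1]^k}\chi^{(k)}\Big(\frac{s+\tau h_u\sum_it_i}R\Big)\,dt.$$
The integral is always at most $C_k$ in absolute value. It equals $c_k$ when $|s(x)|\le R/4$, because $k\tau\le1/4$. By (7),
$$\sum_u\pi_u\big|\mathbb E_u[h_u^k\,r]\big|\le C_k\Big(\frac R\tau\Big)^kR\,\eta\sqrt{G(f)}+C_k\frac{G(f)}R\le C_k\,\sigma^{-2}\eta^{1/(k+2)}G(f).$$
Part 1 now follows from (1).

Without label noise, the only randomness is in which points are drawn, and the step need not fluctuate in every direction. The next lemma shows that it fluctuates enough wherever the residual is not small.

**Lemma 3.4.** *Let $0<\varepsilon<1$ and $A\ge1$, and let $N$ be sufficiently large in terms of $d,\varepsilon,A$ only. For every level $u$ and every $h\in\mathcal H_1$, there is a law $P$ of cost at most $\exp(A^2/\varepsilon)$ such that*
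$$\mathbb E_{Z\sim P}\,\mathbb E_u\Big[|r|\min\Big(1,\Big|\frac{s(x)}A-h(x)\Big|\Big)\Big]\le C\sqrt\varepsilon+\frac{Cd\sqrt{1+\Gamma_u}}{\varepsilon A}.$$
*If $h=0$, then $P=\mathcal D_u^N$.*

*Proof.* **Conditioning on influential examples.** A level set can be arbitrarily ill conditioned, so we first find coordinates in which its Gram matrix concentrates. Let $\Lambda=2d/\varepsilon^2$, and call the first $\lceil\varepsilon N\rceil$ examples *anchors*. Call a point $x$ *light* if $q(x)\le\Lambda/N$, where $q$ is computed from the anchors alone. By (4), a fresh point fails to be light with probability at most $\varepsilon$.

Let $I$ be the set of indices of the light examples that are not anchors, and let $\nu=|I|/N$. Then $\mathbb E[1-\nu]\le3\varepsilon$. Let $\mathcal F$ be the $\sigma$-field generated by $I$ and the examples outside $I$. Given $\mathcal F$, the examples in $I$ are i.i.d. from $\mathcal D_u$ conditioned on being light. Write $\mathbb E_\circ$ for expectation under this distribution. (If the light set has probability zero, then $I$ is empty and we read $\mathbb E_\circ$ as $0$.)

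Give $\mathcal H$ the $\mathcal F$-measurable form
$$\langle g,g'\rangle=\frac1N\sum_{i\notin I}g(x_i)g'(x_i)+\nu\,\mathbb E_\circ[gg'],$$
and pass to the quotient by its null space. We have $\|h\|\le1$. For light $x$ we have $g(x)^2\le\Lambda\|g\|^2$, so $g(x)=\langle g,z(x)\rangle$ for a vector with $\|z(x)\|^2\le\Lambda$. Evaluation at each sample point $x_i$ is also represented by a vector $z_i$. By construction,
$$\frac1N\sum_{i\notin I}z_iz_i^\top+\nu\,\mathbb E_\circ[zz^\top]=\mathrm{Id}.\tag{8}$$

Let $\Sigma=\frac1N\sum_iz_iz_i^\top$ and $b=N^{-1/2}\sum_ir_iz_i$. The normal equations say that $\Sigma s=b$, and we have $Q=\langle s,\Sigma s\rangle$. Hence $\|b\|^2\le\mathrm{tr}(\Sigma)\,Q$. Put $a=\mathbb E[b\mid\mathcal F]$. Since $\mathbb E[\Sigma\mid\mathcal F]=\mathrm{Id}$ and $\nu\,\mathbb E_\circ\|z\|^4\le\Lambda d$, we get
$$\mathbb E\|a\|\le\sqrt{d\,\Gamma_u},\qquad\mathbb E\|\Sigma-\mathrm{Id}\|_F^2\le\Lambda d/N.\tag{9}$$

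**The tilt.** Define
$$\mu=\mathbb E_\circ[rz],\qquad\xi=rz-\mu,\qquad M=\nu\,\mathbb E_\circ[\xi\xi^\top],\qquad\theta=(M+\varepsilon\,\mathrm{Id})^{-1}h.$$
Let $P$ have density $L=\prod_{i\in I}\big(1+A\langle\theta,\xi_i\rangle/\sqrt N\big)$. Since $\|\theta\|\le1/\varepsilon$ and $\|\xi_i\|\le2\sqrt\Lambda$, every factor lies in $[0,2]$ for large $N$. Moreover,
$$\mathbb E[L\mid\mathcal F]=1,\qquad\mathbb E[L^2\mid\mathcal F]\le\exp\big(A^2\langle\theta,M\theta\rangle\big)\le\exp(A^2/\varepsilon).$$
Under $P$, all $\mathcal F$-measurable quantities keep their law, and the examples in $I$ remain conditionally i.i.d. The vector $b$ has conditional mean $a+AM\theta$ and total conditional variance at most $2\nu\,\mathbb E_\circ\|z\|^2\le2d$. Therefore
$$\mathbb E_P\|b/A-M\theta\|\le\big(\sqrt{d\,\Gamma_u}+\sqrt{2d}\big)/A.$$

By (9), Markov's inequality and Cauchy–Schwarz, the event $\|\Sigma-\mathrm{Id}\|>N^{-1/4}$ has $P$-probability at most $(e^{A^2/\varepsilon}\Lambda d/\sqrt N)^{1/2}$. This is at most $\varepsilon$ for large $N$. Outside this event, since $\|M\theta\|\le1$,
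$$\|s/A-M\theta\|\le2\|b/A-M\theta\|+2N^{-1/4}.$$
Evaluating at a light point costs a factor $\sqrt\Lambda$. So for large $N$,
$$\mathbb E_P\,\mathbb E_u\Big[\mathbb 1[x\text{ light}]\min\big(1,|\langle s/A-M\theta,z(x)\rangle|\big)\Big]\le2\varepsilon+\frac{Cd\sqrt{1+\Gamma_u}}{\varepsilon A}.\tag{10}$$

**The directions that the tilt misses.** Let $\delta=h-M\theta=\varepsilon\theta$. Then $\|\delta\|\le1$ and $\langle\delta,M\delta\rangle\le\varepsilon$. Writing $r\delta(x)=\langle\xi,\delta\rangle+\langle\mu,\delta\rangle$ gives
$$\nu\,\mathbb E_\circ|r\delta(x)|\le\sqrt\varepsilon+\|\nu\mu\|.$$
Also $\nu\mu=a/\sqrt N-\frac1N\sum_{i\notin I}r_iz_i$. By Cauchy–Schwarz and (8), the last term has norm at most $\sqrt{1-\nu}$. Hence
$$\mathbb E_\circ\big[|r|\min(1,|\delta(x)|)\big]\le(1-\nu)+\sqrt\varepsilon+\frac{\|a\|}{\sqrt N}+\sqrt{1-\nu}.$$
The right side has expectation at most $C\sqrt\varepsilon+\sqrt{d\,\Gamma_u/N}$. Add (10) and the probability, at most $\varepsilon$, that $x$ is not light. Taking $N\ge A^2$ gives the lemma. ∎

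We now prove part 2. Fix $0<\varepsilon<1$ and let $A=d\,\varepsilon^{-3/2}$, so that the bound in Lemma 3.4 is at most $C\sqrt{\varepsilon(1+\Gamma_u)}$. The lemma applies once $\eta$ is small, since $\eta\ge N^{-1/4}$.

Let $\chi$ be the $2$-window that equals $t^k/k$ on $[-1,1]$ and is linear on $[-2,-1]$ and on $[1,2]$. Take $\psi(t)=\chi(t/A)$. For any $h_u\in\mathcal H_1$, let $P_u$ be the law from Lemma 3.4. Applying that lemma to $h_u$ and to $0$ gives
$$\Big|J_u(P_u)-\tfrac1k\mathbb E_u[h_u^k\,r]\Big|+\big|J_u(\mathcal D_u^N)\big|\le C\sqrt{\varepsilon(1+\Gamma_u)}.$$
By Jensen's inequality and Lemma 3.2 with $R=2A$,
$$\frac1k\sum_u\pi_u\big|\mathbb E_u[h_u^k\,r]\big|\le C\Big(\sqrt\varepsilon+A\,e^{A^2/(2\varepsilon)}\,\eta\Big)\sqrt{G(f)}.$$
Choose $\varepsilon$ small in terms of $k$ and $\beta$, and then $\eta_0$ small in terms of $d$ and $\varepsilon$. Part 2 follows from (1). ∎

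## 4 An Algorithm (With No Weak Learning Assumption)

> **Algorithm 1: Sampled LSBoost$(f_0,m,N,T)$**
>
> Start from any model $f_0$.
> For $t=0,\dots,T-1$, let $f_{t+1}=f_t^+$ as in Definition 2.2, using fresh samples.

Dropping the original halting rule matters, because leaving a multicalibrated model can begin with a small increase in error. To control the cost of rounding, we assume in this section that
$$N\le dm,\qquad\text{or}\qquad\mathcal D\text{ is }\sigma\text{-noisy and }N\ln N\le\sigma^2m^2.\tag{R}$$

**Lemma 4.1.** *Under (R), every model $f$ satisfies*
$$\mathbb E[\mathrm{err}(f^+)]\le\mathrm{err}(f)+\frac{Cd-\Gamma(f)}{2(N+1)}.$$

*Proof.* Fix a level $u$, its fit $\hat h$, and an independent test example $(x,y)\sim\mathcal D_u$. Let $\rho$ be $\hat h(x)-y$ clipped to $[-2,2]$. Let $e=\lfloor m\hat h(x)+\frac12\rfloor/m-\hat h(x)$. Then
$$(f^+(x)-y)^2\le(\rho+e)^2.$$
Indeed, if $\rho$ is clipped then the right side exceeds $1$. Otherwise the inequality says that projection onto $[0,1]$ moves a point no farther from $y$.

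**The fit.** Append $(x,y)$ to the sample. For the fit to all $N+1$ examples, let $\tilde r_i$ be the residuals, $\lambda_i$ the diagonal entries of the hat matrix, and $Q'$ the training gain. The leave-one-out identity is $\tilde r_{N+1}=(1-\lambda_{N+1})(y-\hat h(x))$, where both sides vanish if $\lambda_{N+1}=1$. Since $\rho^2\le4$, it gives $\rho^2\le\tilde r_{N+1}^2+8\lambda_{N+1}$. By exchangeability,
$$\mathbb E[\rho^2]\le\mathbb E_u[r^2]+\frac{8d-\mathbb E[Q']}{N+1}.$$

If $q(x)\le1/4$, then using $g=\hat h-u$ in the maximum that defines $Q'$ gives
$$Q'\ge Q-1-2g(x)^2\ge Q/2-1.$$
By (4), $\Pr[q(x)>1/4]\le8d/(N+1)$, and $Q\le N$ always. So $\Gamma_u\le2\,\mathbb E[Q']+10d$, and
$$\mathbb E[\rho^2]\le\mathbb E_u[r^2]+\frac{26d-\Gamma_u}{2(N+1)}.$$

**The rounding.** It remains to show that $\mathbb E[2\rho e+e^2]\le Cd/N$. We always have $2\rho e+e^2\le3/m$, which suffices if $N\le dm$.

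In the second case of (R), condition on $x_1,\dots,x_N$ and on $(x,y)$, and suppose that $q=q(x)$ is finite. Note that $1/m^2\le1/N\le q$. By (3), $\sum_i\ell_i=1$, and the weights with $|\ell_i|>2q$ have total absolute value at most $1/2$. The other weights therefore sum to at least $1/2$, and their squares sum to at least $1/(4N)$.

A random variable $Y\in[0,1]$ with variance at least $\sigma^2$ satisfies $|\mathbb E\exp(\mathrm itY)|\le\exp(-\sigma^2t^2/4)$ for $|t|\le1$. To see this, apply $\cos z\le1-z^2/4$ to $z=t(Y-Y')$, with $Y'$ an independent copy. Hence for integers $1\le j\le J:=\lfloor1/(4\pi qm)\rfloor$,
$$\big|\mathbb E\exp(2\pi\mathrm i\,jm\,\hat h(x))\big|\le\exp(-2\sigma^2j^2m^2/N)\le N^{-2j^2}.$$

The Erdős–Turán inequality [Erdős and Turán, 1948; Niederreiter and Philipp, 1973] states that for any random variable $U\in[0,1)$ and any integer $J\ge1$,
$$\sup_{t\in[0,1]}\big|\Pr[U\le t]-t\big|\le C\Big(\frac1J+\sum_{j=1}^J\frac{|\mathbb E\exp(2\pi\mathrm i\,jU)|}j\Big).$$
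Take $U$ to be the fractional part of $m\hat h(x)+\frac12$. The supremum is then at most $Cqm$, and this bound is trivially true if $J=0$. Since $e=(\frac12-U)/m$, we get $|\mathbb E[e]|\le Cq$.

Also, $\rho$ is a 1-Lipschitz function of $\hat h(x)$, whose conditional variance is at most $q$. So $|\mathrm{Cov}(\rho,e)|\le\sqrt q/m\le q$, and $e^2\le q$. Thus the conditional mean of $2\rho e+e^2$ is at most $C\min(1,q)$, a bound that also holds when $q=\infty$. Apply (4) and sum over the levels. ∎

Now run one extra round for the sake of analysis, and sum Lemma 4.1 over $t=T-S,\dots,T$. Since errors lie in $[0,1]$, for every $1\le S\le T$ we obtain
$$\frac1S\sum_{t=T-S}^{T-1}\mathbb E[G(f_t)]\le C\Big(d+\frac NS\Big).\tag{11}$$

### 4.1 Analysis as a Multicalibration Algorithm

**Theorem 4.2.** *Assume (R) and $T\ge N$, and let $t$ be uniform on $\{0,\dots,T-1\}$. For every $k$, $\mathbb E[\mathrm{MC}_k(f_t)]\to0$ as $\eta\to0$, uniformly in $\mathcal D$ and $f_0$. If $\mathcal D$ is $\sigma$-noisy, then*
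$$\mathbb E[\mathrm{MC}_k(f_t)]\le C_k\,d\,\sigma^{-2}\eta^{1/(k+2)}.$$

*Proof.* By (11) with $S=T$, we have $\mathbb E[G(f_t)]\le Cd$. Apply Theorem 3.1. ∎

**Remark 4.3 (Small level sets).** The algorithm does not need to sample from rare level sets. In each round, draw $(m+1)N^2$ examples from $\mathcal D$. Fit the first $N$ that fall in each level set, and leave a level set unchanged if it receives fewer.

Among the batch and one test point, at most $(m+1)N$ points lie in level sets containing at most $N$ of them. By exchangeability, the skipped level sets have expected total mass at most $1/N$. Conditional on which levels are skipped, the other samples are independent with laws $\mathcal D_u^N$. In Lemma 3.2 we set $W_u=0$ for skipped levels, at an expected cost of $2/N$. In Lemma 4.1 they cost at most $1/N$, since $\Gamma_u\le N$. So all of our bounds hold with different constants.

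With $N=T=m$, this implementation uses $O(m^4)$ examples. For $\sigma$-noisy labels, Theorem 4.2 gives expected error $\alpha$ once $m\ge C_k(d/(\sigma^2\alpha))^{4k+8}$.

### 4.2 Analysis as a Boosting Algorithm

For squared error, the guarantee holds for the last iterate, however long the algorithm runs.

**Theorem 4.4.** *Assume (R) and $T\ge N$. For every polynomial $c$ in $\phi$ and every $\varepsilon>0$, there is $\eta_0>0$, independent of $\mathcal D$, $f_0$ and $T$, such that $\eta\le\eta_0$ implies*
$$\mathbb E[\mathrm{err}(f_T)]\le\mathrm{err}(c)+\varepsilon.$$
*Consequently, for every $\mathcal D$,*
$$\limsup_{\eta\to0}\ \mathbb E[\mathrm{err}(f_T)]\le\mathrm{err}(f^*_{\mathcal H}).$$
*In particular, for affine functions on a bounded domain and $N=m\to\infty$, we have $\mathbb E[(f_T(x)-f^*(x))^2]\to0$ for every distribution.*

*Proof.* Let $c\in B\,\mathcal C_k$ and fix $0<\beta\le1$. For small $\eta$, Theorem 3.1 gives $\mathrm{MC}_k(f)\le\beta G(f)$ for all models, and also $N\ge\beta^{-1/2}$. Let $S=\lceil\sqrt\beta\,N\rceil\le T$. By (2) and (11),
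$$\frac1S\sum_{t=T-S}^{T-1}\mathbb E[\mathrm{err}(f_t)]\le\mathrm{err}(c)+C(B+1)\,\beta\,(d+\beta^{-1/2}).$$
By Lemma 4.1, the expected error rises by at most $Cd/N$ per round. So it rises by at most $Cd\sqrt\beta$ between any round in this window and round $T$. Hence
$$\mathbb E[\mathrm{err}(f_T)]\le\mathrm{err}(c)+C(B+1)\,d\sqrt\beta.\tag{12}$$
Choosing $\beta$ small proves the first claim.

Since $\phi$ is bounded, the Stone–Weierstrass theorem shows that polynomials are dense in $L^2$ of the law of $\phi(x)$. So the infimum of $\mathrm{err}(c)$ over polynomials is $\mathrm{err}(f^*_{\mathcal H})$, which proves the second claim. The last follows from $\mathrm{err}(f)-\mathrm{err}(f^*)=\mathbb E[(f(x)-f^*(x))^2]$. ∎

For $\sigma$-noisy labels we may take $\beta=C_k\sigma^{-2}\eta^{1/(k+2)}$ in (12). This gives a polynomial rate of convergence against every polynomial.

## 5 When More Data Hurts

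We now show that the upper limit on $N$ is necessary. Let $x$ be uniform on $\{-1,1\}^2$, and let $y\in\{0,1\}$ have conditional mean $\frac12+\frac14x_1x_2$. This distribution is $\sigma$-noisy with $\sigma^2=3/16$. Let $\mathcal H$ be the affine functions, let $m$ be even, and let $f_0\equiv\frac12$. This model is exactly multicalibrated for $\mathcal H$ and has excess error $1/16$. LSBoost with an exact oracle never leaves it.

**Theorem 5.1.** *On this instance, $f_T\equiv\frac12$ with probability at least $1-12\,T\exp\big(-N/(72m^2)\big)$. Consequently, if $N=\lceil m^\gamma\rceil$ and $N\le T\le m^{O(1)}$, then as $m\to\infty$,*
$$\mathbb E[\mathrm{err}(f_T)]-\mathrm{err}(f^*)\longrightarrow\begin{cases}0&\text{if }2/3<\gamma<2,\\[2pt]1/16&\text{if }\gamma>2.\end{cases}$$

*Proof.* Consider one round from $f\equiv\frac12$, in the basis $\phi=(1,x_1,x_2)$. The empirical Gram matrix has unit diagonal. Its three distinct off-diagonal entries and the three coordinates of $\frac1N\sum_ir_i\phi(x_i)$ all have mean zero. By Hoeffding's inequality, except with probability
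$$6e^{-N/32}+6e^{-N/(72m^2)}\le12\,e^{-N/(72m^2)},$$
the former are at most $1/4$ and the latter are less than $1/(12m)$ in absolute value.

In that case the inverse Gram matrix has $\ell_\infty$ operator norm at most $2$. Each coefficient of $\hat h-\frac12$ is then less than $1/(6m)$ in absolute value, so $\hat h$ rounds to $\frac12$ everywhere. A union bound over the rounds proves the first claim and the case $\gamma>2$. For $2/3<\gamma<2$, condition (R) holds for large $m$ and $\eta\to0$, so Theorem 4.4 applies. ∎

## A Generalization From a Single Dataset

Theorem 4.4 is uniform in the distribution, and for $N=m$ it needs no label noise. It therefore applies to the empirical distribution of a dataset $D\sim\mathcal D^n$. Each oracle call then draws $N$ examples with replacement from the training points in its level set.

**Theorem A.1.** *Run Algorithm 1 on the empirical distribution of $D\sim\mathcal D^n$, with $f_0\equiv0$ and $N=T=m$. If $m\to\infty$ and $m^2\log n=o(n)$, then for every $\mathcal D$,*
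$$\limsup_{n\to\infty}\ \mathbb E[\mathrm{err}(f_T)]\le\mathrm{err}(f^*_{\mathcal H}).$$

*Proof.* The rounded values of one $h\in\mathcal H$ on $n$ points are determined by $nm$ threshold comparisons. Since $\mathcal H$ has pseudodimension $d$, Sauer's lemma bounds the number of outcomes by $(nm+1)^d$. An output of the algorithm is specified by $(m+1)m$ functions in $\mathcal H$. So the possible outputs have at most $(nm+1)^{d(m+1)m}$ restrictions to any $n$ points.

Write $\mathrm{err}_D$ for empirical error. Symmetrization and Massart's finite class lemma give
$$\mathbb E\sup_f\big|\mathrm{err}(f)-\mathrm{err}_D(f)\big|\le C\sqrt{\frac{d\,m^2\log(nm+1)}n}\longrightarrow0,$$
where the supremum is over all possible outputs.

For every polynomial $c$, Theorem 4.4 gives $\mathbb E[\mathrm{err}_D(f_T)\mid D]\le\mathrm{err}_D(c)+o(1)$, uniformly in $D$. Taking expectations yields $\mathbb E[\mathrm{err}(f_T)]\le\mathrm{err}(c)+o(1)$. Taking the infimum over $c$ completes the proof. ∎
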